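# Counting Control Questions in Crowdsourcing: Is a Spectral Gap Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Steyvers and Ihler determined the error of the joint estimator for biased crowd workers on a random regular assignment graph. They deduced that, with $n$ workers and $n$ target items, about $\ell/\sqrt n$ of each worker's $\ell$ questions should be controls. Their proof rests on a deep bound for the second eigenvalue of the graph. We give a short, self-contained proof that uses two traces and a count of four-cycles, and needs neither expansion nor connectivity. It holds for every feasible degree, with explicit constants and failure probability at most $4/n$. It also places the true optimal number of controls within an additive constant of their formula.

## 1 Introduction

Crowd workers who estimate prices or probabilities tend to make systematic errors. Control items, whose answers are known, reveal these biases, but each one takes the place of a question that the requester wants answered. Liu et al. (2013) quantified this trade-off. Their main result (their Theorem 3.4) concerns the estimator that fits biases and answers jointly. Suppose that $n$ workers each label $k$ control items and $\ell-k$ of $n$ target items, following a random regular assignment. With probability tending to one, the mean square error is

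$$\mathrm{MSE}=\frac{\sigma^2}{\ell-k}\Big[\frac{n-1}{n}(1+\varepsilon)+\frac{\ell}{nk}\Big],\qquad \varepsilon=\mathcal O(1/\ell), \tag{1}$$

which leads to the rule $k\approx\ell/\sqrt n$.

Their proof bounds every nontrivial eigenvalue of the graph by the largest one, and then invokes the near-optimal bound of Puder (2015, Corollary 1.6). That bound is for fixed degree and relies on substantial combinatorial group theory. We know of no other published proof of (1), although other tools could be substituted. Jochmans and Weidner (2019, Theorem 2) bound fixed-effect variances using local degrees together with a spectral gap, so their approach still requires an expansion theorem. At fixed degree one could also use the limiting spectral distribution, as in McKay (1981), which involves closed walks of all lengths.

A different line of work estimates such errors from a few traces. Kempthorne (1956) expressed the efficiency of a block design as a harmonic mean of eigenvalues, and Paterson (1983) related it to counts of circuits. Bai and Golub (1997) bounded the trace of an inverse using two moments and an interval containing the spectrum. These are the closest precedents for our method.

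The aim of this paper is to show that two traces suffice for (1). A single control item per worker already keeps the normalized information matrix at distance $1/\ell$ from singularity. This loses a factor $\ell$, which we can afford because the nontrivial second moment is of order $1/\ell^2$. That moment is a count of four-cycles. We bound it with two known devices: the row shuffling of Cook (2017), applied to many pairs of rows at once as in Carstens et al. (2018), and the averaging over pairings of Hoeffding (1963). We prove what we need of both.

## 2 Background

There are $n\ge3$ target items and $n$ workers. Each worker labels $k\ge1$ control items and $r=\ell-k$ target items, where $1\le r\le n$. Each target item $i$ is labeled by a set $\partial_i$ of $r$ workers. The *assignment* is the $n\times n$ matrix $A$ with $A_{ij}=1$ if $j\in\partial_i$ and $A_{ij}=0$ otherwise. A *random assignment* is uniform among all such matrices. Repeated edges are treated in Section 3.3.

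**Gaussian Model.** Worker $j$ reports $x_{ij}=\mu_i+b_j+\xi_{ij}$ on item $i$. Here $b_j$ is an unknown bias, $\mu_i$ is known only for control items, and the $\xi_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables. We write $\mathrm{MSE}=\frac1n\sum_i\mathbb E(\hat\mu_i-\mu_i)^2$, with the sum over target items and the expectation over the noise.

**Overlaps.** For target items $i,u$, let $c_{iu}=|\partial_i\cap\partial_u|=(AA^T)_{iu}$. Then $c_{ii}=r$ and $\sum_{u\ne i}c_{iu}=r(r-1)$. The only statistic of the graph that we need is

$$Q=\sum_i\sum_{u\ne i}c_{iu}(c_{iu}-1),$$

which is four times the number of four-cycles.

### 2.1 The Joint Estimator

The joint estimator maximizes the likelihood over the target values and the biases together. This is least squares, with normal matrix

$$\begin{pmatrix} rI&A\\ A^T&\ell I\end{pmatrix}.$$

Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $AA^T/(r\ell)$. The matrix $AA^T$ is positive semidefinite, has nonnegative entries, and has row sums $r^2$. Hence

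$$t_1=r/\ell,\qquad t_i\ge0,\qquad 1-t_i\ge k/\ell. \tag{2}$$

In particular, the Schur complement $rI-AA^T/\ell$ is positive definite. The estimator is therefore unique and unbiased, and $\hat\mu$ has covariance $\sigma^2(rI-AA^T/\ell)^{-1}$. Taking the trace and separating $t_1$ gives the exact formula of Liu et al. in the form

$$\mathrm{MSE}=\frac{\sigma^2}{rn}\sum_{i=1}^n\frac1{1-t_i}=\frac{\sigma^2}{r}\Big[\frac{n-1}{n}+\eta+\frac{\ell}{nk}\Big],\qquad \eta=\frac1n\sum_{i\ge2}\frac{t_i}{1-t_i}\ge0. \tag{3}$$

Thus (1) amounts to $\eta=\mathcal O(1/\ell)$.

## 3 How much must we know about the graph?

We first bound $\eta$ in terms of $Q$ for an arbitrary assignment. We then bound $Q$ for a random assignment, which completes the proof.

### 3.1 MSE on a Fixed Graph

**Theorem 3.1.** *For every assignment,*

$$\eta=\frac{n-r}{n\ell}+\rho,\qquad\text{where}\quad 0\le\rho\le\frac1{k\ell}\Big(2+\frac{Q-r^4}{nr^2}\Big). \tag{4}$$

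*In particular, if $Q\le r^4+nr^2$, then $\rho\le3/(k\ell)$ and $\eta\le4/\ell$.*

*Proof.* Since $t/(1-t)=t+t^2/(1-t)$, the bounds in (2) give

$$t_i\le\frac{t_i}{1-t_i}\le t_i+\frac{\ell}{k}\,t_i^2. \tag{5}$$

We have $\operatorname{tr}(AA^T)=nr$ and $\operatorname{tr}\big((AA^T)^2\big)=\sum_{i,u}c_{iu}^2=nr^2+nr(r-1)+Q$. Removing the top eigenvalue leaves

$$\sum_{i\ge2}t_i=\frac{n-r}{\ell},\qquad \sum_{i\ge2}t_i^2\le\frac{2nr^2+Q-r^4}{r^2\ell^2}.$$

Sum (5) over $i\ge2$ and divide by $n$. $\square$

**Remarks.** (i). Every assignment without four-cycles satisfies (1), even a disconnected one. So a spectral gap is not necessary.

(ii). Some condition on the graph is needed. Disjoint copies of the complete bipartite graph $K_{r,r}$ give $\eta=(n-r)/(nk)$.

### 3.2 Optimal $k$ on a Random Graph

**Lemma 3.2.** *For a random assignment, (i) $\mathbb EQ\le r^4$, and (ii) $\mathbb P(Q>r^4+nr^2)\le4/n$.*

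*Proof.* (i). For each $i$, the $n-1$ overlaps $c_{iu}$ with $u\ne i$ have mean $\bar c=r(r-1)/(n-1)$. Since $(r-1)/(n-1)\le r/n$, we have $n(n-1)\bar c^2\le r^4$.

Independently of $A$, choose uniformly an item $i$ and $p=\lfloor(n-1)/2\rfloor$ disjoint pairs $\{u,v\}$ of other items. Put

$$Z=\sum_{\{u,v\}}(c_{iu}-c_{iv})^2 .$$

Given $A$ and $i$, each term has expectation $\frac2{n-2}\sum_{u\ne i}(c_{iu}-\bar c)^2$. As $2p\ge n-2$,

$$\mathbb E[Z\mid A]\ \ge\ \frac1n\sum_i\sum_{u\ne i}(c_{iu}-\bar c)^2=\frac Qn+r(r-1)-(n-1)\bar c^2. \tag{6}$$

For each chosen pair, match the workers of $\partial_u\setminus\partial_v$ to those of $\partial_v\setminus\partial_u$ by an independent uniform bijection. Call two matched workers a *couple*. To *switch* a couple, move its worker on $u$ to $v$ and its worker on $v$ to $u$.

A switch produces another assignment with the same $\partial_i$ and the same couples. It preserves the joint probability of the assignment and the couples, because that probability depends only on the sizes $|\partial_u\setminus\partial_v|$. Different switches change disjoint entries of $A$. Hence, given everything except the orientations of the couples, these orientations are independent fair coins.

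A couple contributes $\pm1$ to $c_{iu}-c_{iv}$ if exactly one of its workers lies in $\partial_i$, and contributes $0$ otherwise. So $c_{iu}-c_{iv}$ is conditionally a sum of $h_{uv}$ independent signs, where $h_{uv}\le c_{iu}+c_{iv}$. Its square has conditional mean $h_{uv}$. Thus $Z$ has conditional mean

$$H=\sum_{\{u,v\}}h_{uv}\le r(r-1).$$

Taking expectations in (6) now gives $\mathbb EQ\le n(n-1)\bar c^2\le r^4$.

(ii). The bound $\mathbb EQ\le n(n-1)\bar c^2$ says that $\mathbb E[c_{iu}(c_{iu}-1)]\le\bar c^2$. Also $\mathbb E[c_{iu}c_{iv}]\le\bar c^2$, since these are two draws without replacement from a list with mean $\bar c$. Therefore

$$\mathbb E[h_{uv}(h_{uv}-1)]\le\mathbb E[(c_{iu}+c_{iv})(c_{iu}+c_{iv}-1)]\le4\bar c^2.$$

The square of a sum of $h$ independent signs has variance $2h(h-1)$. Conditional independence of the pairs gives $\mathbb E(Z-H)^2\le8p\bar c^2\le4r^4/n$. By (6), $(Q-r^4)/n\le\mathbb E[Z-H\mid A]$. The inequalities of Markov and Jensen then yield

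$$\mathbb P(Q>r^4+nr^2)\le\mathbb E(Z-H)^2/r^4\le4/n.\qquad\square$$

The theorem of Liu et al. follows, with no restriction on how the degree grows with $n$.

**Theorem 3.3.** *(i). For a random assignment, with probability at least $1-4/n$,*

$$\mathrm{MSE}=\frac{\sigma^2}{\ell-k}\Big[\frac{n-1}{n}(1+\varepsilon)+\frac{\ell}{nk}\Big],\qquad 0\le\varepsilon\le\frac6\ell. \tag{7}$$

*(ii). As $n,\ell\to\infty$, the expression in (7) is $(1+o(1))\sigma^2f(k)$ uniformly in $k$, where $f(k)=\big(1+\frac{\ell}{nk}\big)/(\ell-k)$. The function $f$ is minimized over $k\in\{1,\dots,\ell-1\}$ at*

$$k^*=\Big\lceil\sqrt{\ell^2/n+\ell^2/n^2+1/4}-\ell/n-1/2\Big\rceil,$$

*and $\ell/\sqrt n-\ell/n-1/2\le k^*\le\lceil\ell/\sqrt n\,\rceil$.*

*Proof.* (i). Lemma 3.2 and Theorem 3.1 give $0\le\eta\le4/\ell$ with probability at least $1-4/n$. Put $\varepsilon=n\eta/(n-1)$ in (3).

(ii). On the same event, (3) gives

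$$(1-1/n)\,\sigma^2f(k)\le\mathrm{MSE}\le(1+4/\ell)\,\sigma^2f(k). \tag{8}$$

Write $\gamma=\ell/n$. Clearing denominators shows that, for $1\le k\le\ell-2$, the difference $f(k+1)-f(k)$ has the sign of

$$k^2+(2\gamma+1)k-\gamma(\ell-1).$$

This quadratic is increasing for $k\ge0$, negative at $0$, and positive at $\ell-1$. So $f$ is minimized at the ceiling of its positive root, $\sqrt{\gamma\ell+\gamma^2+1/4}-\gamma-1/2$. The root lies between $\sqrt{\gamma\ell}-\gamma-1/2$ and $\sqrt{\gamma\ell}$. $\square$

**Remarks.** (i). For fixed $\ell$, which is the setting of the original proof, part (ii) of Lemma 3.2 can be skipped. Part (i) and Markov's inequality already give $\mathbb P(Q>nr^2)\le r^2/n\to0$. Part (ii) adds the range $\ell\gtrsim\sqrt n$, where the rule calls for more than one control item.

(ii). The lower bound in (8) holds for every assignment. Hence a random assignment with $k^*$ controls comes within a factor $(1+4/\ell)\,n/(n-1)$ of the best regular assignment with any number of controls, with probability at least $1-4/n$.

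(iii). The two-stage estimator subtracts each worker's mean error on the controls and then averages $r$ independent corrected labels. Its MSE is $\sigma^2(1+1/k)/(\ell-k)$. Taking $\gamma=1$ above recovers the square-root rule of Liu et al., $k=\lceil\sqrt{\ell+5/4}-3/2\rceil$.

### 3.3 Extensions

The proof of the main theorem is complete. The same inequality (5) sharpens it in two further ways.

**The Finite-Sample Optimum.** The formula for $k^*$, here as in Liu et al., minimizes the limiting expression $f$. We do not claim that it exactly minimizes the MSE at finite $n$. It is, however, off by at most a constant.

**Proposition 3.4.** *Let $n\ge9$, and let $A^*$ be an assignment with $k^*$ controls and degree $r^*=\ell-k^*$ for which $Q\le r^{*4}+nr^{*2}$. Suppose an assignment with the same budget $\ell$ and with $k$ controls has MSE at most that of $A^*$. Then $|k-k^*|$ is bounded by an absolute constant.*

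*Proof.* Put $\alpha=\sqrt{1+1/\ell}$, $\beta=1/\sqrt n$ and $\kappa=\ell\beta/(\alpha+\beta)$. By (3) and (4),

$$\frac{\mathrm{MSE}}{\sigma^2}+\frac1{n\ell}=\frac{\alpha^2}{r}+\frac{\beta^2}{k}+\frac\rho r=\frac{(\alpha+\beta)^2}{\ell}\Big[1+\frac{(k-\kappa)^2}{kr}\Big]+\frac\rho r .$$

We always have $\rho\ge0$, and $A^*$ has $\rho\le3/(k^*\ell)$. Since $\alpha+\beta\ge1$, comparing the two assignments gives

$$\frac{(k-\kappa)^2}{kr}\le\frac{(k^*-\kappa)^2+3}{k^*r^*}.$$

Now $k^*\le\lceil\ell/3\rceil\le\ell/2$, so $r\le\ell\le2r^*\le2n$. Thus $|k^*-\ell\beta|\le3$ by Theorem 3.3, and

$$0\le\ell\beta-\kappa\le\ell\beta(\alpha-1+\beta)\le\beta/2+\ell/n\le3.$$

It follows that $|k^*-\kappa|\le6$ and $(k-\kappa)^2\le78k/k^*\le78(1+|k-k^*|)$. These two inequalities bound $|k-k^*|$. $\square$

**Repeated Edges and Almost Sure Validity.** The configuration model gives each item and each worker $r$ half-edges and matches the two sides uniformly. Then $A_{ij}$ counts parallel edges, each carrying an independent label. Equations (2), (3) and (5) are unchanged.

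For this extension only, we quote two standard facts (McDiarmid, 1989; Wormald, 1999).

- If a function of a uniform permutation of $N$ points changes by at most $c$ under any transposition, then it exceeds its mean by more than $s>0$ with probability at most $\exp(-s^2/(2Nc^2))$.
- For fixed $r$, the configuration model has no parallel edges with probability tending to $e^{-(r-1)^2/2}$. Conditioned on this event, it is a uniform assignment.

**Proposition 3.5.** *Fix $\ell$ and $k$. For each $n$, draw a graph from the configuration model or from the uniform model. Almost surely, (7) holds for all sufficiently large $n$.*

*Proof.* Constants in this proof may depend on $\ell$. Call an item *clean* if its $r$ edges reach distinct workers and the other $r(r-1)$ edges of those workers reach distinct items. Let $U$ be the number of items that are not clean.

In the configuration model, reveal these $r^2$ edges one at a time. Each reaches a previously seen vertex with probability $\mathcal O(1/n)$, so $\mathbb EU=\mathcal O(1)$. A transposition of the matching changes $U$ by $\mathcal O(1)$. The two quoted facts give $\mathbb P(U>n^{2/3})\le e^{-\Omega(n^{1/3})}$ in both models. By the Borel–Cantelli lemma, $U=o(n)$ almost surely.

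The diagonal entries of $AA^T$ and $(AA^T)^2$ are $r$ and $2r^2-r$ at a clean item, and at most $r^2$ and $r^4$ at any item. Summing (5) gives $\eta\le1/\ell+2/(k\ell)+o(1)$, which is eventually at most $4/\ell$. $\square$

## 4 Conclusion

The $\ell/\sqrt n$ rule needs little from the assignment graph. The control items keep the estimation problem away from singularity, and after that it is enough that the graph has no large excess of four-cycles. This condition holds with high probability at every degree, and a requester can check it on a given assignment by computing $Q$. Our argument, like the theorem it proves, concerns the bias-only model. It does not address the corresponding rule for the joint estimator with unequal worker variances, which Liu et al. support by experiments.
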